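# How long does Fisher–Rao PPO follow its flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its step size $\tau$ tends to zero, Fisher–Rao Proximal Policy Optimization (FR-PPO) converges to a projected flow. The known error bound on $[0,T]$ is of order $\sqrt\tau$ and exponential in $T$. We prove upper and lower bounds that determine the worst case when the effective horizon $H$ exceeds an absolute constant. The error is linear in $\tau$. With $m$ actions it grows polynomially in $T$, with degree $H^2m^{1-\Theta(1/H)}$. Over all action spaces it grows like $\exp(T^{1-\Theta(1/H)})$. No bound can be uniform in time: in one countable MDP with two actions, the scheme and the flow end up a fixed distance apart for every small $\tau$. In contrast, natural policy gradient and a lazily projected FR-PPO stay within $O(H^3\tau)$ of their limits at all times.

## 1 Introduction

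Policy optimization methods are often studied through their continuous time limits [2, 3]. A flow is easier to analyze than an iteration, but it describes the algorithm only for as long as the two stay close.

Lascu, Šiška and Szpruch [1] introduced FR-PPO, which replaces the clipping in PPO [4] by a squared $L^2$ penalty on policy densities. They show that its iterates converge to a projected flow as $\tau\to0$. With discount factor $\gamma$ and $H=(1-\gamma)^{-1}$, their error bound on $[0,T]$ is $\sqrt\tau\,e^{(1+\gamma)H^3T}$, up to polynomial factors. It certifies the flow only until times of order $H^{-3}\log(1/\tau)$.

One might expect much more. Values increase along both the scheme and the flow, and the projected gradient flow of a concave function is non-expansive. This suggests that the exponential is an artifact of Grönwall's inequality and that the error is $O(\tau)$ uniformly in time. We show that this guess is right about $\tau$ and wrong about time.

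### 1.1 Our contribution

We work in the setting and the norm of [1], with exact updates and direct parametrization. The contributions are as follows.

- We prove an error bound that is linear in $\tau$ and subexponential in $T$ on arbitrary Polish spaces. It is polynomial in $T$ when an optimal policy has square-integrable densities, uniformly over states (Theorem 3.1).
- The main ingredient is a Hölder estimate for the learning curve, with exponent of order $1-\gamma$, valid for every step size (Proposition 3.2).
- We construct MDPs that attain this growth in $T$, in $H$ and in the number of actions, up to absolute constants in the exponents (Theorem 3.3 and Corollary 3.4).
- We show that the growth disappears if one projects the accumulated update instead of projecting at each step (Proposition 3.5).

In summary, the factor $\sqrt\tau$ in [1] improves to $\tau$. The exponent $H^3T$ is optimal up to a constant factor over times exponentially long in $H$, but it is never optimal as $T\to\infty$.

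### 1.2 Related work

In finite MDPs, FR-PPO is projected Q-ascent. Xiao [5] gives convergence rates for it, and Liu et al. [6] prove finite termination. Li and Wei [7] prove convergence of the policies for a class of mirror maps that includes it. These results concern one run of the algorithm and do not compare it with a flow.

A second line of work studies time discretization of subgradient flows. Rulla [8] and Nochetto, Savaré and Verdi [9] improved the classical order $1/2$ to order $1$, and our treatment of the local error follows [9]. Here the drift depends on the solution, so the main task is to control how local errors are amplified.

A third line concerns natural policy gradient (NPG) [10] and its Fisher–Rao flow [2]. Müller and Çaycı [3] identify the unregularized NPG flow with the path of entropy-regularized optimal policies. Proposition 3.5 is a discrete counterpart of that observation. Lazy projection goes back to Zinkevich [11] and appears in reinforcement learning as policy dual averaging [12].

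Finally, Li et al. [13] use a chain of states to slow down softmax policy gradient. Our construction is also a chain, but it amplifies a perturbation while the values converge at the usual rate. We know of no earlier lower bound on the discretization error of FR-PPO.

## 2 Preliminaries

This section fixes notation and recalls the result that we sharpen.

### 2.1 Markov Decision Processes

Let $(S,A,P,r,\gamma)$ be a discounted MDP on Polish spaces with $0\le r\le1$, and let $\lambda$ be a probability measure on $A$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\lambda)$, and $C\subset L^2(\lambda)$ for the set of probability densities.

A policy is a Borel map $u:S\to C$ with $\|u\|:=\sup_s\|u_s\|_2<\infty$. It has a state transition kernel $P_u$ and value functions $V_u$ and $Q_u$ with values in $[0,H]$. We regard $\langle Q_u,v\rangle$ as a function of the state, so that $V_u=\langle Q_u,u\rangle$. The performance difference lemma [14] reads
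$$
V_v-V_u=\sum_{k\ge0}\gamma^kP_v^k\,\langle Q_u,v-u\rangle. \tag{1}
$$

**Definition 2.1 (Size).** A *problem* consists of an MDP, a measure $\lambda$ and an initial policy $u^0$. It has *size at most* $m\in[1,\infty)$ if some policy $u^*$ is optimal at every state and $\|u^0-u^*\|^2\le2m$. Every problem has size at most $\infty$.

A problem with finitely many actions and uniform $\lambda$ has size at most $|A|$.

### 2.2 FR-PPO and its flow

By [1, Lemma C.1], the statewise FR-PPO update is
$$
u^{n+1}_s=\operatorname{Proj}_C\big(u^n_s+\tau HQ_{u^n}(s,\cdot)\big). \tag{2}
$$
We have replaced the advantage by $Q$, since constants do not affect the projection. Let $\widehat u_\tau$ be the piecewise affine path with $\widehat u_\tau(n\tau)=u^n$.

**Proposition 2.2 ([1, Proposition E.2]).** There is a unique continuous path of policies $u(t)$ that starts at $u^0$, is locally absolutely continuous at each state, and satisfies, for every $s$ and almost every $t$,
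$$
\big\langle HQ_{u(t)}(s,\cdot)-\partial_tu_s(t),\,v-u_s(t)\big\rangle\le0\quad\text{for all }v\in C. \tag{3}
$$
Moreover, the error
$$
\mathcal E(\tau,T):=\sup_{t\le T}\|\widehat u_\tau(t)-u(t)\|
$$
is at most $K(\gamma,T)\sqrt\tau$ for a finite constant $K(\gamma,T)$.

## 3 Main results

The upper and lower bounds are both expressed through
$$
\Lambda_\beta:=H^2M^{1-\beta}\log\frac{eHT}{M},\qquad M:=\min\{m,HT\}.
$$

### 3.1 A first-order, subexponential upper bound

**Theorem 3.1 (Upper bound).** For every problem of size at most $m\in[1,\infty]$, every $T>0$ and every $0<\tau\le H^{-2}$,
$$
\mathcal E(\tau,T)\le2H^2\tau\,\exp\big(74\,\Lambda_{1/(8H)}\big).
$$

**Proof ideas.** Because the $Q$-functions increase along the scheme, the local errors telescope and contribute $H^2\tau$ over all time. They are amplified at a rate controlled by the steepest feasible ascent direction at the current policies. We bound this slope by the recent gain in value. It then remains to show that a short period cannot contain most of the gain of a much longer one.

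**Proposition 3.2 (Hölder estimate for the learning curve).** For every problem, every $\tau>0$ and all $1\le j\le J\le n$,
$$
\|V_{u^n}-V_{u^{n-j}}\|_\infty\le2\,(j/J)^{(1-\gamma)/4}\,\|V_{u^n}-V_{u^{n-J}}\|_\infty .
$$

### 3.2 A matching lower bound

**Theorem 3.3 (Lower bound).** There are absolute constants $H_0,c>0$ with the following property. For every $H\ge H_0$ and every integer $m\ge2$, there is a problem with countably many states, at most $m$ actions and uniform $\lambda$ such that, for all $0<\tau\le H^{-4}$ and $T\ge1$,
$$
\mathcal E(\tau,T)\ge\min\big\{c/H,\ \tau\exp(c\,\Lambda_{2/H})\big\}.
$$
For each such $\tau$ we also have
$$
\liminf_{t\to\infty}\|\widehat u_\tau(t)-u(t)\|\ge c/H.
$$
For fixed $T$, the first bound holds in a finite sub-MDP.

**Proof ideas.** The MDP consists of layers of twin states, which the flow treats identically. Discretization makes the values of the first twins differ by an amount of order $\tau$. In each later layer, the two actions of one twin lead to the two previous twins with weight $\theta=9/10$. The other twin is wired in the opposite order.

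Suppose the incoming value difference has time integral $I$. It first passes through the layer with its sign reversed, contributing about $-\theta I$. At the same time it separates the twins' policies. When both twins are then driven towards their other action, this separation produces a second contribution of about $2\theta I$. The sum is $\theta I$, as discounting would suggest.

However, the next layer is held against the boundary of the simplex while the negative part arrives, and the projection discards that part. Each layer therefore multiplies the perturbation by nearly $2\theta$. The layers are timed by clock states, whose values rise about as abruptly as Proposition 3.2 allows. About $\Lambda_{2/H}$ layers fit into $[0,T]$.

**Corollary 3.4 (Worst-case amplification).** Let $H\ge H_0$, $T\ge1$ and $m\in\{2,3,\dots,\infty\}$. Let $\mathcal K$ be the supremum of $\mathcal E(\tau,T)/\tau$ over all problems of size at most $m$ and all $0<\tau\le H^{-2}$. Then
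$$
c\,\Lambda_{2/H}\le\log\mathcal K\le76\,\Lambda_{1/(8H)}.
$$
In particular, the following hold with absolute implied constants.

| Regime | $\log\mathcal K$ |
|---|---|
| $HT\le\min\{m,e^H\}$ | $\Theta(H^3T)$ |
| $m\le\min\{HT,e^H\}$ | $\Theta\big(mH^2\log(eHT/m)\big)$ |
| $m=\infty$, $T\to\infty$ | $T^{1-\Theta(1/H)}$ |

*Proof.* The upper bound follows from Theorem 3.1 and $\log(2H^2)\le2\Lambda_{1/(8H)}$. For the lower bound, let $\tau\to0$ in Theorem 3.3, using $\lceil HT\rceil$ in place of $m$ if $m=\infty$. For the first two rows, note that $M^{-2/H}\ge e^{-2}$ when $M\le e^H$. ∎

### 3.3 Uniform approximation for lazy updates

For a bounded function $Z$ on $S\times A$, define a policy by one of the rules
$$
U(Z)_s=\operatorname{Proj}_C\big(u^0_s+Z(s,\cdot)\big)\qquad\text{or}\qquad U(Z)_s\propto u^0_s\,e^{Z(s,\cdot)}.
$$
Set $Z^0=0$, $u^n=U(Z^n)$ and $Z^{n+1}=Z^n+\tau HQ_{u^n}$. The first rule gives *lazy FR-PPO*, and the second gives NPG.

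**Proposition 3.5 (Uniform error for lazy updates).** For either rule, the values $V_{u^n}$ are nondecreasing. There is a path $Z(t)$, independent of $\tau$, such that
$$
\|Z^n-Z(n\tau)\|_\infty\le H^3\tau\quad\text{for all }n\ge0,\ \tau>0.
$$
Hence lazy FR-PPO satisfies $\|u^n-U(Z(n\tau))\|\le H^3\tau$ for all $n$. For NPG, the corresponding density ratios have logarithm at most $2H^3\tau$ in absolute value.

## 4 Limitations and conclusion

For large $H$, we have determined the worst-case distance between FR-PPO and its flow up to absolute constants in the exponents. Its growth in time is caused by repeated projection, and lazy projection removes it.

The constants are not optimized. In particular, $H_0$ is very large, and the two values of $\beta$ differ by a factor of $16$. The lower bound uses a non-uniform initial policy and, like [1], measures the error at the worst state. It separates policies: for finite $m$, the values of both the scheme and the flow converge to the optimum. We do not treat sampled or parametrized updates.

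---

Appendix A collects standard estimates. Appendix B proves the upper bound, Appendix C constructs the lower bound, and Appendix D treats lazy updates.

## A Preliminaries and auxiliary results

In the appendices we multiply time by $H$. The step size becomes $\eta=H\tau$, the factor $H$ disappears from (2) and (3), and the interval of interest is $[0,HT]$.

Write $V^n=V_{u^n}$, $Q^n=Q_{u^n}$ and $w^n=(u^{n+1}-u^n)/\eta$. We suppress the state, and statements about actions hold $\lambda$-a.e.

The projection is $\operatorname{Proj}_C\varphi=(\varphi-\mu)_+$, where $\mu$ is the unique constant giving mass one. Thus
$$
w^n=\max\{Q^n-\mu_n,\,-u^n/\eta\}, \tag{4}
$$
where $\mu_n$ is the unique constant for which the right side integrates to zero. Since $Q^n\ge0$, we have $\mu_n\ge0$, and so $w^n\le H$ pointwise. The projection is non-expansive, so also $\|w^n\|_2\le H$. Its optimality condition is
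$$
\langle Q^n-w^n,\,v-u^{n+1}\rangle\le0\quad\text{for all }v\in C. \tag{5}
$$
Taking $v=u^n$ and using (1) gives
$$
V^{n+1}-V^n\ge\langle Q^n,u^{n+1}-u^n\rangle\ge\eta\|w^n\|_2^2. \tag{6}
$$
In particular, $V^n$ and $Q^n$ are pointwise nondecreasing in $n$. Combining (5) and (6),
$$
\langle Q^n,v-u^n\rangle\le\langle w^n,v-u^{n+1}\rangle+V^{n+1}-V^n. \tag{7}
$$
We have $2\eta\langle w^n,v-u^{n+1}\rangle\le\|v-u^n\|_2^2-\|v-u^{n+1}\|_2^2$. Summing (7) therefore gives
$$
\eta\sum_{k<n}\langle Q^k,v-u^k\rangle\le\tfrac12\|v-u^0\|_2^2+\eta H.
$$
Suppose the problem has size at most $m<\infty$ and $\eta H\le1$. Take $v=u^*$, and use (1) and monotonicity. This yields the usual rate [1, 5]:
$$
\|V_{u^*}-V^n\|_\infty\le\frac{2mH}{n\eta}. \tag{8}
$$

## B The upper bound

### B.1 Hölder estimate: Proposition 3.2

*Proof.* Put $\Delta_j=V^n-V^{n-j}$ and $g_j=\Delta_j-\Delta_{j-1}$. By (6), $\|w^{n-j}\|_2\le\sqrt{g_j/\eta}$, and hence $\|u^n-u^{n-j+1}\|_2\le\sum_{i<j}\sqrt{\eta g_i}$. Write
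$$
\Delta_j=\langle Q^n-Q^{n-j},u^n\rangle+\langle Q^{n-j},u^n-u^{n-j}\rangle.
$$
The first term equals $\gamma P_{u^n}\Delta_j$. Applying (7) to the second gives
$$
\Delta_j\le\gamma P_{u^n}\Delta_j+\sqrt{g_j}\sum_{i\le j}\sqrt{g_i}. \tag{9}
$$

Let $\alpha=1/(4H)$ and $a_j=j^{-\alpha}-(j+1)^{-\alpha}\le\alpha j^{-1-\alpha}$. Define the following functions of the state:
$$
x_j=\sqrt{j^{-\alpha}g_j},\qquad B=\sum_{j=1}^Jx_j^2,\qquad \Psi=\sum_{j=1}^Ja_j\Delta_j.
$$
Summation by parts gives $B=\Psi+(J+1)^{-\alpha}\Delta_J$. Multiplying (9) by $a_j$ and summing gives
$$
\Psi\le\gamma P_{u^n}\Psi+\alpha\sum_{j=1}^Jx_j\cdot\frac1j\sum_{i\le j}x_i\le\gamma P_{u^n}\Psi+2\alpha B.
$$
The last step uses Cauchy–Schwarz and Hardy's inequality $\sum_j\big(j^{-1}\sum_{i\le j}x_i\big)^2\le4\sum_jx_j^2$.

It follows that $\|\Psi\|_\infty\le\frac12\|B\|_\infty$, and so $\|B\|_\infty\le2J^{-\alpha}\|\Delta_J\|_\infty$. Since $j^{-\alpha}\Delta_j\le B$, the claim follows. ∎

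### B.2 Decay of the slope

The *slope* $\sigma(u)$ is the least $\sigma\ge0$ such that $\langle Q_u(s,\cdot),v-u_s\rangle\le\sigma\|v-u_s\|_2$ for all $s$ and all $v\in C$. Always $\sigma(u)\le H$. Applying (1) in both directions gives
$$
\|Q_u-Q_v\|_\infty\le\|V_u-V_v\|_\infty\le H\max\{\sigma(u),\sigma(v)\}\,\|u-v\|. \tag{10}
$$

**Lemma B.1 (Speed increases only with the value).** For $k\le l$, at every state,
$$
\|w^l\|_2\le\|w^k\|_2+\|V^l-V^k\|_\infty.
$$

*Proof.* We first show that $\mu_n$ is nondecreasing. We have
$$
\max\{Q^{n+1}-\mu_n,\,-u^{n+1}/\eta\}\ge w^n.
$$
Where $Q^n\ge\mu_n$, this follows from $Q^{n+1}\ge Q^n$. Elsewhere we also use $u^{n+1}\le u^n$. The left side thus has nonnegative integral, so $\mu_{n+1}\ge\mu_n$.

Let $\tilde w=\max\{Q^l-\mu_k,-u^l/\eta\}$. Since $\mu_l\ge\mu_k$, equation (4) gives
$$
w^l=\max\{\tilde w-(\mu_l-\mu_k),\,-u^l/\eta\}.
$$
Hence $u^{l+1}=\operatorname{Proj}_C(u^l+\eta\tilde w)$, and so $\|w^l\|_2\le\|\tilde w\|_2$.

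Where $Q^l\ge\mu_k$, we have $0\le\tilde w\le w^k+\|V^l-V^k\|_\infty$. Where $Q^l<\mu_k$, we have $Q^i<\mu_i$ for all $k\le i\le l$. At those actions $u^l\le u^k$, and so $w^k\le\tilde w\le0$. In both cases $|\tilde w|\le|w^k|+\|V^l-V^k\|_\infty$. ∎

**Lemma B.2 (Slope bound).** Let $\beta=1/(8H)$ and
$$
\nu(t)=32H\min\{m,t\}^{1-\beta}/t.
$$
If the problem has size at most $m$ and $\eta H\le1$, then $\sigma(u^n)\le\nu(n\eta)$ for $n\ge1$. The flow satisfies $\sigma(u(t))\le\nu(t)$ for $t>0$.

*Proof.* Let $1\le j\le n$ and $\omega=\|V^n-V^{n-j}\|_\infty$. By (6), at each state some $k\in[n-j,n-1]$ has $\|w^k\|_2^2\le\omega/(j\eta)$. By (5),
$$
\langle Q^n,v-u^n\rangle\le\langle w^{n-1}+Q^n-Q^{n-1},\,v-u^n\rangle.
$$
Lemma B.1 therefore gives
$$
\sigma(u^n)\le\sqrt{\frac{\omega}{j\eta}}+2\omega\le\frac52\omega+\frac1{2j\eta}. \tag{11}
$$

Put $t=n\eta$ and $M_t=\min\{m,t\}$. If $t\le4$, then $\nu(t)\ge H$ and there is nothing to prove.

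Otherwise, take $J=\lfloor n/2\rfloor$ and $j=\lceil J/\sqrt{M_t}\rceil$. Since $J\ge n/3\ge t/3\ge\sqrt{M_t}/3$, we have $j/J\le4/\sqrt{M_t}$ and $1/(j\eta)\le3\sqrt{M_t}/t$. By (8) and the trivial bound $H$,
$$
\|V^n-V^{n-J}\|_\infty\le4HM_t/t.
$$
Proposition 3.2 now gives $\omega\le12HM_t^{1-\beta}/t$, and (11) gives $\sigma(u^n)\le\nu(t)$.

For the flow, take $\eta=t/n\to0$. By Proposition 2.2 and (10), the inequality defining the slope passes to the limit. ∎

### B.3 Error estimate: Theorem 3.1

*Proof.* *Local errors.* Fix a state and let $\mathcal R_n=\langle Q^n-w^n,w^n\rangle$, which is nonnegative by (5). Set $Q^{-1}=w^{-1}=0$. By (5) again, $\langle Q^{n-1}-w^{n-1},w^n\rangle\le0$. Using $w^n\le H$ and $Q^n\ge Q^{n-1}$, we get
$$
\begin{aligned}
\mathcal R_n&\le\langle Q^n-Q^{n-1},w^n\rangle+\langle w^{n-1}-w^n,w^n\rangle\\
&\le H\int(Q^n-Q^{n-1})\,d\lambda+\tfrac12\|w^{n-1}\|_2^2-\tfrac12\|w^n\|_2^2.
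\end{aligned}
$$
Hence $\sum_{n\ge0}\mathcal R_n\le H^2$.

*Comparison with the flow.* Write $\widehat u$ for the interpolation, and set $f(t)=\|Q^n-Q_{u(t)}\|_\infty$ for $t\in[n\eta,(n+1)\eta)$. Use (3) with $v=\widehat u(t)$ and (5) with $v=u(t)$. For almost every such $t$,
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}\|\widehat u-u\|_2^2&\le\langle Q^n-Q_{u(t)},\widehat u-u\rangle+\langle Q^n-w^n,u^{n+1}-\widehat u\rangle\\
&\le f(t)\,\|\widehat u-u\|_2+\big((n+1)\eta-t\big)\mathcal R_n.
\end{aligned}
$$
Integrating gives
$$
\|\widehat u(t)-u(t)\|_2^2\le Y(t):=\eta^2H^2+2\int_0^tf\,\|\widehat u-u\|_2 .
$$
Then $(\sqrt Y)'\le f$ almost everywhere. Taking the supremum over states, the error $E(t)=\|\widehat u(t)-u(t)\|$ satisfies
$$
E(t)\le\eta H+\int_0^tf.
$$

*Amplification.* For $t\in(n\eta,(n+1)\eta)$ we have $\sigma(u^n)\le2\nu(t)$. For $n\ge1$ this holds because $\nu(n\eta)\le\nu(t/2)\le2\nu(t)$. For $n=0$ it holds because $\nu(t)\ge H$.

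By (10) and $\|u^n-\widehat u(t)\|\le\eta H$, it follows that $f\le2H\nu\,(E+\eta H)$. Grönwall's inequality gives
$$
E(t)\le2\eta H\exp\Big(2H\int_0^t\nu\Big).
$$
Finally, $\eta H=H^2\tau$ and
$$
2H\int_0^{HT}\nu=64H^2M^{1-\beta}\Big(\frac1{1-\beta}+\log\frac{HT}M\Big)\le74\,\Lambda_\beta. \qquad\blacksquare
$$

## C The lower bound

Throughout this appendix, $\eta\le H^{-3}$ and
$$
\theta=\tfrac9{10},\quad\kappa=\tfrac{20}H,\quad b=1-\kappa,\quad\beta=\tfrac2H,\quad\varrho=10^{-3},\quad\epsilon=10^{-6},\quad K_1=10^{14},\quad K_2=280K_1.
$$
We take $H\ge H_0$. The absolute constant $H_0$ is large enough for the finitely many numerical inequalities in $H$ used below.

### C.1 Switches

Let $|A|$ be the largest power of two not exceeding $m$, and let $\lambda$ be uniform. We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to all of them changes neither the scheme nor the flow.

There are three absorbing states, with rewards $\frac12,0,-\frac12$ and values $\frac H2,0,-\frac H2$. Every other state is a *switch*. A switch has two disjoint action sets $A_0$ and $A_1$, each of measure $2/R$. We call $R\in\{4,8,\dots,2|A|\}$ its *range*. It also has two inputs
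$$
y_i=\sum_{s'}\omega_i(s')V(s'),\qquad i=0,1,
$$
where the weights are nonnegative and supported on finitely many previously defined states. A constant term $y\ge0$ in an input means weight $2y/H$ on the absorbing state of value $H/2$.

The actions of a switch behave as follows.

- An action in $A_1$ moves to $s'$ with probability $\omega_1(s')/\gamma$.
- In a *plain* switch, an action in $A_0$ moves to $s'$ with probability $\omega_0(s')/\gamma$.
- A *fast* switch has $R=4$. An action in $A_0$ stays put with probability $b/\gamma$ and moves to $s'$ with probability $\kappa\omega_0(s')/\gamma$.
- These actions have reward zero, and their remaining probability goes to the absorbing state of value zero.
- All other actions have reward $-\frac12$ and lead to the absorbing state of value $-H/2$.

These are valid transitions if each input has total weight at most $\gamma$ and, in a fast switch, $y_0$ has total weight at most $19/20$.

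The initial policy spreads a mass $p$ uniformly over $A_1$ and $1-p$ uniformly over $A_0$. The other actions have the least possible $Q$-value, so by (4) the policy keeps this form. Writing $Q_i$ for the $Q$-value on $A_i$, the update is
$$
p\mapsto\big[p+\eta(Q_1-Q_0)/R\big]_0^1,
$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$.

In a plain switch $Q_i=y_i$, so
$$
V=y_0+p(y_1-y_0),\qquad p\mapsto\big[p+\eta(y_1-y_0)/R\big]_0^1. \tag{12}
$$
In a fast switch $Q_1=y_1$ and $Q_0=bV+\kappa y_0$. Put $q=p/\kappa$ and $z=1+bq$, so that $0\le q/z\le1$. Solving $V=pQ_1+(1-p)Q_0$ gives
$$
V=y_0+\frac qz(y_1-y_0),\qquad q\mapsto\Big[q+\frac{\eta(y_1-y_0)}{4\kappa z}\Big]_0^{1/\kappa}. \tag{13}
$$

### C.2 Clocks

**Lemma C.1 (Sharp clocks).** For each $t_*\ge20$ there are finitely many switches, the last called $\mathsf c$, and a number $g$ with
$$
\frac{H\min\{m,t_*\}^{1-\beta}}{70\,t_*}\le g\le\frac H2,
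$$
all independent of $\eta$, such that $0\le V^n(\mathsf c)\le g$ and
$$
V^n(\mathsf c)\le\epsilon g\ \text{ if }\ n\eta\le t_*-\frac{K_1}{Hg},\qquad V^n(\mathsf c)=g\ \text{ if }\ n\eta\ge t_*+\frac{K_1}{Hg}.
$$

*Proof.* *Construction.* Let $\ell\ge2$ be the largest power of two not exceeding $\min\{m,t_*/10\}$. Let $J=\lceil H\rceil+\log_2\ell-1$.

Take plain switches $0,\dots,J-1$. The first $\lceil H\rceil$ have range $R_i=2\ell$, and the rest have ranges $\ell,\ell/2,\dots,4$. Each starts at $p=0$ and has $y_0=0$. Switch $0$ has a constant input $y_1=G$, and switch $i\ge1$ has $y_1=\gamma V(i-1)$.

The state $\mathsf c$ is a fast switch that starts at $p=1$, with $y_1=0$ and $y_0=\theta\gamma V(J-1)$. Put
$$
g=\theta\gamma^JG,\qquad L_i=\frac{R_i}{\gamma^iG}\ \ (i<J),\qquad L_J=\frac2{b\kappa g},\qquad\Sigma=\frac12\sum_{i<J}L_i.
$$
Choose $G$ so that $\Sigma+L_J=t_*$, that is,
$$
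Gt_*=\frac12\sum_{i<J}R_i\gamma^{-i}+\frac{2}{b\kappa\theta\gamma^J}.
$$
Since $\gamma^{-\lceil H\rceil}\le3$, the right side lies between $H\ell$ and $3\ell(H+1)+4\ell+H\ell/5\le4H\ell$. Thus $g\le G\le0.4H$, and all weights are admissible.

Moreover, $\gamma^{\log_2\ell}\ge\ell^{-\beta}$, so $g\ge0.3H\ell^{1-\beta}/t_*$. The lower bound on $g$ follows from $\ell\ge\min\{m,t_*\}/20$. Finally, $J\gamma^J\le H$ gives
$$
J\eta\le1/(Hg). \tag{14}
$$

*The plain switches.* Let $\phi_i^n\in[0,1]$ be the input $y_1$ of switch $i$ divided by $\gamma^iG$. Let $\phi_J^n$ be the input $y_0$ of $\mathsf c$ divided by $g$. Set $X_i^n=\eta\sum_{l<n}\phi_i^l$. By (12),
$$
X_0^n=n\eta,\qquad p_i^n=\min\{1,X_i^n/L_i\},\qquad\phi_{i+1}^n=p_i^n\phi_i^n.
$$
Hence $X_i^n-X_{i+1}^n$ is a left Riemann sum, of mesh at most $\eta$, of $(1-x/L_i)_+$ over $[0,X_i^n]$. It is always at most $L_i/2+\eta$. It is at least $L_i/2$ once $X_i^n\ge L_i$.

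Since $L_{i+1}\ge L_i/2$ for $i<J-1$, backward induction gives
$$
L_i\le\tfrac12\sum_{i\le l<J}L_l+\tfrac12L_{J-1}.
$$
So $X_i^n\ge L_i$ for all $i<J$ as soon as $n\eta\ge\Sigma+L_{J-1}/2+J\eta$. By (14) and $L_{J-1}\le4/g$, we conclude that
$$
n\eta\ge\Sigma+3/g\quad\Longrightarrow\quad\phi_J^n=1\ \text{ and }\ n\eta-\Sigma-J\eta\le X_J^n\le n\eta-\Sigma. \tag{15}
$$

*The fast switch.* By (13), the variable $z$ of $\mathsf c$ satisfies
$$
z_0=1/\kappa,\qquad z_{n+1}=\max\{1,\,z_n-a_n/z_n\},\qquad a_n:=\frac{b\eta g\phi_J^n}{4\kappa}\le\kappa.
$$
Also $0\le V^n(\mathsf c)\le g/z_n$, and $V^n(\mathsf c)=g\phi_J^n$ when $z_n=1$.

An unclipped step changes $z^2$ by $-2a_n+a_n^2/z_n^2$. The last term is at most $\kappa(z_n-z_{n+1})$, so these terms sum to at most $1$. Since $2\sum_{l<n}a_l=\kappa^{-2}X_J^n/L_J$, we get
$$
z_n^2\ge\kappa^{-2}\Big(1-\frac{X_J^n}{L_J}\Big)\ \text{ always},\qquad z_n^2\le\kappa^{-2}\Big(1-\frac{X_J^n}{L_J}\Big)+1\ \text{ if }z_n>1.
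$$

Note that $L_J\ge H/(10g)$. If $n\eta\ge t_*+J\eta$, then (15) gives $X_J^n\ge L_J$. Hence $z_n=1$ and $V^n(\mathsf c)=g$.

Let $\Delta=(\kappa/\epsilon)^2L_J$, which is at most both $K_1/(Hg)$ and $L_J/4$. The last $n$ with $n\eta\le t_*-\Delta$ satisfies the hypothesis of (15), so $X_J^n\le L_J-\Delta$. The same bound holds for all earlier $n$. For all these $n$ we get $z_n\ge1/\epsilon$, and so $V^n(\mathsf c)\le\epsilon g$. ∎

### C.3 The MDP

**Time grid.** Let
$$
\delta(t)=\frac{K_2\,t}{H^2\min\{m,t\}^{1-\beta}},\qquad t_0=20,\qquad\delta_i=\delta(t_i),\qquad t_{i+1}=t_i+\delta_i.
$$
The function $\delta(t)$ is nondecreasing, and $\delta(t)/t$ is nonincreasing. For large $H$ this gives
$$
1000\,\eta\le K_2/H^2\le\delta_i\le\delta_{i+1}\le1.001\,\delta_i,\qquad t_8\le21.
$$

For $i\ge1$, let $\mathsf c_i$ and $g_i$ be given by Lemma C.1 with $t_*=(t_{i-1}+t_i)/2\le2t_{i-1}$. The choice of $K_2$ gives $g_i\ge2K_1/(H\delta_{i-1})$. Hence $\chi_i^n:=V^n(\mathsf c_i)/g_i\in[0,1]$ satisfies
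$$
\chi_i^n\le\epsilon\ \text{ for }n\eta\le t_{i-1},\qquad\chi_i^n=1\ \text{ for }n\eta\ge t_i. \tag{16}
$$

**Layer 0.** Let $\zeta=3/t_7\in[\frac17,\frac3{20}]$. Take three plain switches of range $4$.

| State | $y_1$ | $y_0$ | Initial $p$ |
|---|---|---|---|
| $\mathsf r$ | $1$ | $0$ | $0$ |
| $s_0^+$ | $\frac12+\zeta$ | $\frac12V(\mathsf r)$ | $0$ |
| $s_0^-$ | $\frac12+\zeta$ | $\frac12$ | $\frac14$ |

**Layer $k\ge1$.** With $j=4k$, take two fast switches $s_k^\pm$ that start at $p=0$ and have inputs
$$
\begin{aligned}
y_1^\pm&=\theta V(s_{k-1}^\pm)+\frac{4\kappa}{\delta_j}\big(3\varrho\,\chi_{j+1}+(100-\varrho)\chi_{j+6}\big),\\
y_0^\pm&=\theta V(s_{k-1}^\mp)+\frac{4\kappa}{\delta_j}\big(100\,\chi_{j+8}+2\varrho\big).
\end{aligned}
$$
For $j<i\le j+8$ we have $4\kappa/(\delta_jg_i)\le41/K_1$ and $g_i\le H/2$. So each input has total weight below $19/20$. This completes the construction, which does not depend on $\eta$.

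Define
$$
D_k^n=V^n(s_k^+)-V^n(s_k^-),\qquad I_k=\frac\eta{4\kappa}\sum_{n\eta\ge t_{4k+5}}D_k^n.
$$
Call layer $k$ *regular* if the following three conditions hold:

- $|D_k^n|\le2\kappa\varrho/\delta_{4k+4}$ for all $n$;
- $D_k^n\ge0$ for $n\eta\ge t_{4k+4}$;
- $D_k^n=0$ for $n\eta\ge t_{4k+8}$.

**Lemma C.2 (The seed).** Layer $0$ is regular, and $I_0\ge\tau$.

*Proof.* By (12), $V^n(\mathsf r)=\min\{1,n\eta/4\}$. For $t=n\eta\ge4$, it follows that
$$
p^-=\min\Big\{1,\frac{1+\zeta t}4\Big\},\qquad p^+=\min\Big\{1,\frac{1+\zeta t}4+\iota\Big\},\qquad D_0^n=\zeta(p^+-p^-), \tag{17}
$$
where
$$
8\iota=\eta\sum_{l\ge0}(1-l\eta/4)_+-2.
$$
This is the excess of a left Riemann sum over the integral. The integrand is convex and decreases from $1$ to $0$, so $\eta/2\le8\iota\le\eta$.

Thus $D_0^n\ge0$ for $t\ge4$, and $D_0^n=0$ for $t\ge t_7$. At all times $|D_0^n|\le1$. This is at most $2\kappa\varrho/\delta_4$ for large $H$, because $\delta_4\le21K_2/H^2$.

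On $[t_5,t_6)$ we have $p^-\le1-\zeta\delta_6/4\le1-\iota$, so $D_0^n=\zeta\iota\ge\eta/112$. Therefore
$$
I_0\ge\frac H{80}(\delta_5-\eta)\frac\eta{112}\ge\frac\eta H=\tau. \qquad\blacksquare
$$

### C.4 Amplification by one layer

For $k\ge1$, let $q_n^\pm$ be the variables of $s_k^\pm$, and put $e_n=q_n^+-q_n^-$. Let $n_k$ be the first $n$ with $n\eta\ge t_{4k+5}$, and set $E_k=e_{n_k}$.

**Lemma C.3 (Amplification).** Suppose layer $k-1$ is regular. Then:

- (a) $I_{k-1}\le E_k\le0.013$.
- (b) $I_k\ge\frac32I_{k-1}$.
- (c) $e_n\ge\exp(-606)\,E_k$ for all $n\ge n_k$.
- (d) If $E_k\le4\cdot10^{-7}$, then layer $k$ is regular.

*Proof.* Put $j=4k$, $h=\eta/\delta_j\le10^{-3}$, $d_n=\delta_jD_{k-1}^n/(4\kappa)$ and
$$
\xi_n=3\varrho\,\chi_{j+1}^n+(100-\varrho)\chi_{j+6}^n-100\,\chi_{j+8}^n-2\varrho.
$$
By (13),
$$
q_{n+1}^\pm=\Big[q_n^\pm+h\,\frac{\xi_n\pm\theta d_n}{z_n^\pm}\Big]_0^{1/\kappa}, \tag{18}
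$$
$$
\frac{\delta_j}{4\kappa}D_k^n=\frac{e_n\xi_n}{z_n^+z_n^-}+\theta\Big(\frac{q_n^+}{z_n^+}+\frac{q_n^-}{z_n^-}-1\Big)d_n. \tag{19}
$$
Regularity says that $|d_n|\le\varrho/2$, that $d_n\ge0$ from time $t_j$, and that $d_n=0$ from time $t_{j+4}$. Also
$$
I_{k-1}=h\sum_{n\eta\ge t_{j+1}}d_n.
$$
Always $\xi_n\le100$, and (16) gives the following bounds.

| Time $n\eta$ | Bound on $\xi_n$ |
|---|---|
| before $t_j$ | $\xi_n\le-\varrho$ |
| before $t_{j+5}$ | $-3\varrho\le\xi_n\le2\varrho$ |
| in $[t_{j+1},t_{j+7})$ | $\xi_n\ge\varrho/2$ |
| in $[t_{j+6},t_{j+7})$ | $\xi_n\ge99$ |
| from $t_{j+6}$ | $\xi_n\ge0$ |
| from $t_{j+8}$ | $\xi_n=0$ |

Each interval $[t_i,t_{i+1})$ with $j\le i\le j+7$ contains between $0.99/h$ and $1.01/h$ steps.

*Bounds and ordering.* Before time $t_j$, both $q^\pm$ stay at zero. Summing the increments in (18) gives $q_n^\pm\le0.013$ for $n\le n_k$, and $q_n^\pm\le304<1/\kappa$ for all $n$. So the upper clipping never acts.

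The map $(q,x)\mapsto\big(q+hx/(1+bq)\big)_+$ is nondecreasing in both arguments when $q\ge0$ and $hx\le1$. Since $d_n\ge0$ from time $t_j$, we get $e_n\ge0$ for all $n$.

From time $t_{j+1}$ we have $\xi_n\ge\theta d_n$, so no clipping acts at all. From then on,
$$
e_{n+1}=\Big(1-\frac{bh\xi_n}{z_n^+z_n^-}\Big)e_n+h\theta d_n\Big(\frac1{z_n^+}+\frac1{z_n^-}\Big). \tag{20}
$$

*Storing the input.* On $[t_{j+1},t_{j+5})$ we have $\sum h\xi_n\le0.01$ and $z_n^\pm\le1.013$. By (20),
$$
E_k\ge0.99\cdot\frac{2\theta}{1.013}\,I_{k-1}\ge1.75\,I_{k-1}.
$$
This proves (a).

*Releasing it.* For $n\ge n_k$ we have $d_n=0$. So $e_n$ is nonincreasing, and it is eventually equal to some $e_\infty$. By (19) and (20), $\frac{\eta}{4\kappa}D_k^n=(e_n-e_{n+1})/b$. Hence
$$
I_k\ge E_k-e_\infty.
$$
In the same range,
$$
(z_{n+1}^\pm)^2=(z_n^\pm)^2+2bh\xi_n+(bh\xi_n/z_n^\pm)^2.
$$
Since $z_n^+\ge z_n^-$, the quantity $(z_n^+)^2-(z_n^-)^2=be_n(z_n^++z_n^-)$ is nonincreasing. The interval $[t_{j+6},t_{j+7})$ raises both $(z^\pm)^2$ above $2b\cdot0.99\cdot99\ge13^2$. Therefore $e_\infty\le1.013E_k/13\le0.08E_k$, and
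$$
I_k\ge0.92\cdot1.75\,I_{k-1}\ge\tfrac32I_{k-1}.
$$
This proves (b). For (c), use (20) with $0\le h\xi_n\le0.1$ and $\sum_{n\ge n_k}h\xi_n\le303$.

*Regularity.* By (19), $D_k^n\ge0$ from time $t_{j+4}$, and $D_k^n=0$ from time $t_{j+8}$.

For $n<n_k$ we have $|e_n\xi_n|\le0.013\cdot3\varrho\le4\cdot10^{-5}$. For $n\ge n_k$, the hypothesis of (d) gives $|e_n\xi_n|\le100E_k\le4\cdot10^{-5}$. So (19) yields
$$
\frac{\delta_{j+4}}{4\kappa}|D_k^n|\le1.005\,\big(4\cdot10^{-5}+\theta\varrho/2\big)\le\varrho/2,
$$
which proves (d). ∎

### C.5 Separation from the flow: Theorem 3.3

*Proof.* *The flow is symmetric.* For every $\eta\le H^{-3}$, all layers $k\ge1$ remain at $p=0$ until time $t_0$. To see this, suppose that $|d_n|\le\varrho/2$ at these times. Then (18) keeps layer $k$ at zero. By (19), the next layer receives an input bounded by $1.005\,\theta\varrho/2\le\varrho/2$. Lemma C.2 starts the induction.

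Let $\eta\to0$ and use (17). At time $4$, the flow has $p(\mathsf r)=1$ and $p(s_k^+)=p(s_k^-)$ for all $k\ge0$.

Restart the scheme from this policy. Then $V(\mathsf r)=1$ at all later steps, so $s_0^+$ and $s_0^-$ have identical inputs. By induction on $k$, all twins keep identical policies and values. By the uniqueness and convergence in Proposition 2.2, the same holds for the flow at all times $t\ge4$.

At a switch of range $4$, two policies are at $L^2$ distance $2|p-p'|$. The triangle inequality therefore gives, for every layer $k\ge1$ and every $n\eta\ge4$,
$$
\|u^n-u(n\eta)\|\ge\kappa\,|e_n|. \tag{21}
$$

*The scheme breaks the symmetry.* By Lemmas C.2 and C.3, the layers remain regular and $E_k\ge(3/2)^{k-1}\tau$ until some $E_k$ exceeds $4\cdot10^{-7}$. So there is a first index $k_*$ with $E_{k_*}>4\cdot10^{-7}$, and Lemma C.3 applies to every $k\le k_*$. Part (c) for layer $k_*$, together with (21), proves the statement about $t\to\infty$.

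*Counting layers.* Let $i$ be the largest index with $t_i\le HT$, and let $t'=\max\{20,M/2\}$. Then $t'\le HT/2$ and $t'\le10M$, so
$$
\log(eHT/M)\le6\log(HT/t').
$$
Since $\delta$ is nondecreasing,
$$
i+1\ge\int_{t'}^{HT}\frac{dt}{\delta(t)}\ge\frac{H^2M^{1-\beta}}{2K_2}\log\frac{HT}{t'}\ge\frac{\Lambda_\beta}{12K_2}.
$$
Put $N=\lfloor(i-6)/4\rfloor\ge\Lambda_\beta/(48K_2)-3$. For $k\le N$ we have $n_k\eta\le t_{4k+6}\le HT$. Applying (21) to layer $\min\{N,k_*\}$ gives
$$
\mathcal E(\tau,T)\ge\kappa\min\big\{4\cdot10^{-7},\ (3/2)^{N-1}\tau\big\}.
$$
Since $\Lambda_\beta\ge H^2$ and $H$ is large, we have $\kappa(3/2)^{N-1}\ge\exp(c\Lambda_\beta)$ for an absolute $c>0$. This is the claimed bound.

The first $N$ layers reach only finitely many states, and these states form the required finite sub-MDP. ∎

## D Lazy updates: Proposition 3.5

*Proof.* For lazy FR-PPO let $\psi_s(v)=\frac12\|v-u_s^0\|_2^2$, and for NPG let $\psi_s(v)=\operatorname{KL}(v\,\|\,u_s^0)$. Define
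$$
\Phi(Z)(s)=\max_{v\in C}\big\{\langle Z(s,\cdot),v\rangle-\psi_s(v)\big\}.
$$
The maximizer is $U(Z)_s$. We have $\Phi(0)=0$, and $\Phi$ is $1$-Lipschitz in the supremum norm.

Inserting each of $u^n$ and $u^{n+1}$ into the other's maximization problem gives
$$
\eta\langle Q^n,u^n\rangle\le\Phi(Z^{n+1})-\Phi(Z^n)\le\eta\langle Q^n,u^{n+1}\rangle. \tag{22}
$$
In particular, $\langle Q^n,u^{n+1}-u^n\rangle\ge0$ at every state. By (1), it follows that $V^n\le\langle Q^n,u^{n+1}\rangle\le V^{n+1}$.

Let $W^n=\eta\sum_{k<n}V^k$, so that $Z^n=n\eta\,r+\gamma PW^n$. Summing (22) gives
$$
W^n\le\Phi(n\eta\,r+\gamma PW^n)\le W^n+\eta H.
$$
For each $t$, the map $W\mapsto\Phi(tr+\gamma PW)$ is a $\gamma$-contraction on bounded Borel functions. Its fixed point $W(t)$ does not depend on $\eta$, and the last display gives
$$
\|W^n-W(n\eta)\|_\infty\le\eta H^2=H^3\tau.
$$
Set $Z(t)=tr+\gamma PW(t)$ and return to the original time scale. This proves the bound on $Z^n$. The bounds on the policies follow from the non-expansiveness of $\operatorname{Proj}_C$ and from the formula for the NPG policy. ∎
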